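\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\1}{\mathbf 1}
\newcommand{\LL}{\mathcal L}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\pv}{p_{\rm var}}
\newcommand{\pf}{p_{\rm flat}}
\DeclareMathOperator{\vol}{vol}
\setlist[enumerate]{label=\textnormal{(\roman*)}}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{thm}[dfn]{Theorem}

\begin{document}
\title{Sharp generalization rates \\ for stable minima of shallow ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient descent is stable only at sufficiently flat minima, and flat shallow ReLU networks lie in a ball of a weighted variation space. For inputs uniform on the unit ball of $\R^d$, the known bounds on the minimax risk and on the generalization gap of this class differ by a factor of about four in the exponent. We prove that both quantities have exact order $n^{-2/(3d+1)}$, so that neither known bound is sharp. We also show that flatness is a stronger constraint than bounded weighted variation: for the flat networks themselves the exact order is $n^{-2(d+3)/(3(d+1)^2)}$, and it is attained by stable global minima. Both rates come from a formula in terms of the halfspace depth of the inputs. On the cube, the formula gives flat networks the rate $n^{-(d+3)/(3d+3)}\log^{d-1}n$, whose exponent exceeds $1/3$ in every dimension.
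\end{abstract}

\maketitle

\section{Introduction}

Neural networks often generalize when trained without an explicit penalty. One proposed explanation is dynamical stability. Gradient descent with step size $\eta$ is linearly stable at a minimum only if the top eigenvalue of the Hessian is at most $2/\eta$ \cite{WME}, and in practice this eigenvalue is observed to hover near that threshold \cite{Cohen}. It is therefore natural to ask how much generalization follows from flatness alone.

For ReLU networks with one hidden layer, flatness bounds a weighted total variation of the measure representing the network \cite{MMS,Nacson,Qiao,LQWP}. The weight is small for neurons that are rarely active, so the constraint degenerates near the boundary of the data. Liang, Qiao, Wang and Parhi \cite{LQWP} studied the resulting function class for inputs uniform on the unit ball of $\R^d$, $d\ge2$. For the regression risk and the generalization gap with $n$ samples, they proved lower bounds of order $n^{-2/(d+1)}$ and upper bounds with exponent roughly $1/(2d)$. The analysis was extended to other distributions in \cite{LCPW}, again with bounds that do not match. Two questions remain. What is the exact rate for the weighted variation class? And is it also the rate for the flat networks, which form a subset of that class?

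Our first contribution answers the first question. The rate on the ball is $n^{-2/(3d+1)}$, with no logarithmic factor, and we also determine it for the uniform distribution on any convex body. The mechanism is the following. A cap of probability $p$ contains about $np$ samples. Neurons that are active only in this cap, and whose heights sum to $A$, can interfere to produce about $A^{2d/(d+3)}$ independent oscillations of unit size. Thus there is a critical level $p$, much larger than $1/n$, below which the samples do not determine the function. The rate is the probability of the union of all caps at that level.

Our second contribution answers the second question in the negative. Weighted variation gives all caps one shared budget, and it allows more than flatness does. Flatness limits the average value of $A$ to order $1/(\eta p)$. This leads to the critical level $n^{-(d+3)/(3d+3)}$, whatever the shape of the domain, and to a polynomially faster rate. We prove that this rate is exact for the ball, for a family of radial distributions, and for the cube. In particular, the decay of the exponent with the dimension occurs on the ball but not on the cube.

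Section~\ref{sec:back} introduces the setting. Section~\ref{sec:main} states the results and compares them with earlier work. Section~\ref{sec:geo} develops the required convex geometry, and Section~\ref{sec:caps} contains two estimates for networks localized in caps. The main proofs are in Section~\ref{sec:proofs}. The standard probabilistic tools that we use are stated in Appendix~\ref{app}.

\medskip
\noindent{\bf Notation.}
Throughout, $d\ge2$ and
\[
\al=\frac{2d}{d+3}\in[4/5,2).
\]
We write $\B$ for the closed unit ball of $\R^d$, $t_+=\max\{t,0\}$, and $\bar f$ for the function $f$ clipped to $[-1,1]$. The input distribution $P$ is absolutely continuous, and its support is a convex body $\Omega\subseteq\B$. A \emph{cap} is the intersection of $\Omega$ with a closed halfspace. Sample averages are denoted by $P_n$, and $\|\cdot\|$ and $\|\cdot\|_n$ are the norms of $L^2(P)$ and $L^2(P_n)$. The entropy $H(\mathcal K,\eps)$ is the logarithm of the least number of $\eps$-balls covering $\mathcal K$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and on the constants in the assumptions on $P$. Expectations of suprema are outer expectations, and $\sup\emptyset=0$.

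\section{Background: flatness, weighted variation and depth}\label{sec:back}

\subsection{Learning with flat networks}
We observe independent copies $(x_i,y_i)_{i\le n}$ of a pair $(x,y)$ such that
\[
x\sim P,\qquad y=f^*(x)+\xi,\qquad |f^*|\le1,\qquad \E[e^{t\xi}\mid x]\le e^{t^2/2}\quad(t\in\R).
\]
This covers arbitrary labels in $[-1,1]$. It also covers \emph{Gaussian noise}, by which we mean $\xi\sim N(0,1)$ independent of $x$. Let $\LL(f)=\E(f(x)-y)^2$ and $\hL(f)=P_n(f(x)-y)^2$. We consider networks of arbitrary finite width,
\[
f_\theta(x)=b_0+\sum_k v_k(w_k\cdot x-b_k)_+ ,
\]
where $\theta$ collects all the parameters.

\begin{dfn}
A parameter $\theta$ is \emph{$S$-flat} if $w_k\cdot x_i\ne b_k$ for all $i,k$, and
\[
\la_{\max}\big(\nabla^2_\theta\tfrac12\hL(f_\theta)\big)\le S,\qquad \hL(f_\theta)\le S^2 .
\]
\end{dfn}

With $S=2/\eta$, the first inequality is the stability condition for gradient descent. The second only excludes very poor fits. Stationarity is not required. The Hessian equals $G+G'$, where $G=P_n(\nabla_\theta f_\theta\nabla_\theta f_\theta^\top)$ and $G'=P_n((f_\theta-y)\nabla^2_\theta f_\theta)$. The matrix $G'$ is block diagonal, and its $k$-th block only couples $v_k$ to $(w_k,b_k)$, through the vector $P_n((f_\theta-y)\1_{w_k\cdot x>b_k}(x,-1))$. Hence
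\begin{equation}\label{eq:hess}
\la_{\max}(G)=\sup_{\|h\|_n\le1}|P_n(h\nabla_\theta f_\theta)|^2,\qquad
\|G'\|_{\rm op}\le\sqrt2\max_kP_n\big(|f_\theta-y|\1_{w_k\cdot x>b_k}\big).
\end{equation}
In particular, $\la_{\max}(G)\le3S$ at every $S$-flat parameter.

\subsection{The weighted variation space}
Let $\mathcal A$ be the set of affine functions $\ell$ with $\max_\Omega\ell=1$, and let $m(\ell)=P(\ell>0)$. On $\Omega$, every neuron is a multiple of $\ell_+$ for some $\ell\in\mathcal A$. The population version of the weight in \cite{Nacson,LQWP} is
\[
g(\ell)=\min\{\tilde g(\ell),\tilde g(-\ell)\},\qquad
\tilde g(\ell)=P(\ell>0)^2\,\E[\ell\mid\ell>0]\,\sqrt{1+|\E[x\mid \ell>0]|^2}.
\]
It is homogeneous of degree one, so the normalization of $\ell$ is immaterial. Replacing $\ell$ by $-\ell$ preserves $g$ and changes $\ell_+$ by an affine function. We may therefore use the parameter space $\Theta=\{\ell\in\mathcal A:m(\ell)\le1/2\}$, and set
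\[
|f|_g=\inf\Big\{\|\mu\|_{\rm TV}: f-\int_\Theta \frac{\ell_+}{g(\ell)}\,d\mu(\ell)\text{ is affine on the interior of }\Omega\Big\}.
\]
Up to the affine term, this is an integral reproducing kernel Banach space in the sense of \cite{BDRV}, with $1/g$ as the smoothing function. The class studied in \cite{LQWP} is, with the uniform bound normalized to one,
\[
\mathcal V(S)=\{f:|f|_g\le S,\ |f|\le1\}.
\]

\subsection{Depth and regular distributions}
The halfspace depth of a point is the least probability of a closed halfspace containing it. For $0<p\le1$, let $D(p)$ be the set of points of $\Omega$ with depth at most $p$, and let
\[
W(p)=P(D(p)).
\]
Then $W(p)\ge p$, and $\ell_+$ vanishes on $\Omega\setminus D(p)$ whenever $m(\ell)\le p$. The next definition lists the properties of $P$ that our proofs use.

\begin{dfn}
The distribution $P$ is \emph{regular} if the following conditions hold, for some constants $p_0>0$ and $R\ge1$.
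\begin{enumerate}[label=\textnormal{(G\arabic*)}]
\item For $\ell\in\mathcal A$ we have $P(\ell>1/2)\gtrsim m(\ell)$. If $m(\ell)\ge1/2$, then $|\ell|\lesssim1$ on $\Omega$.
\item For $0<q\le1$ there are $N\lesssim W(q)/q$ caps $C_i$ with $P(C_i)\lesssim q$ and the following property. If $\ell\in\mathcal A$ and $q/2<m(\ell)\le q$, then for some $i$ we have $\Omega\cap\{\ell>0\}\subseteq C_i$ and $|\ell|\lesssim1$ on $C_i$.
\item $W(q)/q\lesssim W(p)/p$ for $0<p\le q\le1$.
\item For $p\le p_0$ there are $N\asymp W(p)/p$ invertible affine maps $T_i$ such that the ellipsoids $T_i^{-1}\B$ are disjoint subsets of $\Omega$, the image of $P$ under $T_i$ has density $\asymp p$ on $\B$, and
\[
T_i\Omega\cap\{z_d\ge-1\}\subseteq R\B,\qquad P(U_i)\lesssim p,\quad\text{where } U_i=\Omega\cap T_i^{-1}(4R\B).
\]
\end{enumerate}
It has \emph{small overlaps} if, moreover, the maps in (G4) can be chosen so that $O=\sum_i\1_{U_i}$ satisfies $O\lesssim\log^d(1/p)$ and $\int_{U_i}O\,dP\lesssim p$ for all $i$.
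\end{dfn}

For $\ell\in\Theta$, condition (G1) gives $\tilde g(\ell)\asymp m(\ell)^2$. Applied to $-\ell/\max_\Omega(-\ell)$, it gives $\max_\Omega(-\ell)\gtrsim1$ and then $\tilde g(-\ell)\gtrsim1$. Thus
\begin{equation}\label{eq:g}
g(\ell)\asymp m(\ell)^2,\qquad\ell\in\Theta.
\end{equation}

\begin{prop}\label{prop:ex}
\leavevmode
\begin{enumerate}
\item The uniform distribution on any convex body is regular, with constants depending only on $d$.
\item The uniform distribution on a cube has small overlaps.
\item Let $a>0$, and let $P$ be rotation invariant with support $\B$ and density $\asymp(1-|x|)^{a-1}$ for $1/2\le|x|<1$. Then $P$ is regular with small overlaps, and $W(p)\asymp p^\gamma$ with $\gamma=2a/(2a+d-1)$.
\end{enumerate}
\end{prop}

The proof is in Section~\ref{sec:geo}. Item (iii) includes the uniform distribution on $\B$, for which $a=1$, and the radial distributions of \cite{LCPW}.

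\section{Rates for weighted variation balls and flat networks}\label{sec:main}

In this section $P$ is regular, $S\ge2$, and $n\ge CS^\al$ for a sufficiently large constant $C$. No constant depends on $S$, on $n$, or on the width. Define the critical levels
\[
\pv=\min\Big\{p\in(0,1]: np\ge\Big(\frac{S}{p\,W(p)}\Big)^{\al}\Big\},\qquad
\pf=\Big(\frac{S^\al}{n}\Big)^{1/(1+\al)} .
\]
We state the upper bounds on the risk through the quantity
\[
\Delta(f)=\Big(\|\bar f-f^*\|^2-4\big(\hL(\bar f)-\hL(f^*)\big)\Big)_+ .
\]
If $\bar f$ fits the sample at least as well as $f^*$, then $\|\bar f-f^*\|^2\le\Delta(f)$. Clipping has no effect when $|f|\le1$, and it cannot increase $\hL$ when the labels lie in $[-1,1]$.

\subsection{The weighted variation ball}

\begin{thm}\label{thm:var}
Let $r=W(\pv)$.
\begin{enumerate}
\item $\E\sup_{|f|_g\le S}\Delta(f)\lesssim r$.
\item With Gaussian noise,
\[
\inf_{\hat f}\sup_{f^*\in\mathcal V(S)}\E\|\hat f-f^*\|^2\asymp r,
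\]
where the infimum is over all estimators. Least squares over $\mathcal V(S)$, solved to accuracy $1/n$, attains this rate.
\item If the labels lie in $[-1,1]$, then $\E\sup_{f\in\mathcal V(S)}|\LL(f)-\hL(f)|\lesssim r$. The reverse inequality holds when $y=0$.
\end{enumerate}
For the uniform distribution on $\B$, we have $r\asymp(S^\al/n)^{2/(3d+1)}$.
\end{thm}

\subsection{Flat networks}

\begin{thm}\label{thm:flat}
Let $r=W(\pf)$, and let the suprema range over all $S$-flat parameters of all widths.
\begin{enumerate}
\item $\E\sup_\theta\Delta(f_\theta)\lesssim r$.
\item Suppose that the labels lie in $[-1,1]$, and that $W(q)/W(p)\lesssim(q/p)^\gamma$ for all $p\le q$ and some $\gamma<(1+\al)/2$. Then $\E\sup_\theta|\LL(\bar f_\theta)-\hL(\bar f_\theta)|\lesssim r$.
\end{enumerate}
If $P$ has small overlaps, these bounds are sharp in the following two senses.
\begin{enumerate}[resume]
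\item Let $y=0$. With probability at least $1-1/n$, there is an $S$-flat $\theta$ such that $|f_\theta|\le1$ on $\Omega$, $\hL(f_\theta)=0$ and $\LL(f_\theta)\gtrsim r$.
\item With Gaussian noise, there is a finite deterministic family of networks, bounded by $1$ on $\Omega$, over which the minimax risk is $\gtrsim r$. Each member is $S$-flat with probability at least $1-1/n$ for the data that it generates.
\end{enumerate}
\end{thm}

By (G3), the growth condition in (ii) always holds when $d\ge4$. For the uniform distribution on $\B$ it holds for all $d\ge2$, since $2/(d+1)<9/10\le(1+\al)/2$.

Table~\ref{tab} evaluates the two rates. It uses Proposition~\ref{prop:ex} and the fact that $W(p)\asymp p\log^{d-1}(1/p)$, as $p\to0$, for the uniform distribution on a fixed polytope \cite{BL}. The upper bounds in the last row therefore hold on every polytope.

\begin{table}[ht]
\caption{Exact orders for fixed $S$.}\label{tab}
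\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
\toprule
Inputs & Weighted variation ball & Flat networks\\
\midrule
Uniform on the ball & $n^{-\frac2{3d+1}}$ & $n^{-\frac{2(d+3)}{3(d+1)^2}}$\\
Radial, $\gamma=\frac{2a}{2a+d-1}$ & $n^{-\frac{\gamma}{1+\al+\al\gamma}}$ & $n^{-\frac{\gamma}{1+\al}}$\\
Uniform on a cube & $n^{-\frac{d+3}{5d+3}}(\log n)^{\frac{3(d^2-1)}{5d+3}}$ & $n^{-\frac{d+3}{3d+3}}(\log n)^{d-1}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Discussion: relation to earlier bounds}

The passage from stability to weighted variation is due to \cite{MMS,Nacson} for interpolating minima, and to \cite{Qiao,LQWP} without interpolation. It amounts to testing \eqref{eq:hess} with the constant function. We test with the indicators of the sets $D(q)$ instead. This gains a factor $W(q)$ at level $q$, and accounts for the difference between the two columns of Table~\ref{tab}.

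The closest results are those of \cite{LQWP,LCPW}. Their upper bounds discard a boundary region and use an unweighted variation bound in the remaining core. The use of halfspace depth for this purpose comes from \cite{LCPW}. We also discard a boundary region, but we treat each level and each cap of the remainder in its own affine coordinates. The lower bounds in those papers place one neuron in each of many disjoint caps, and have order $W(1/n)$. Ours use many cancelling neurons in caps that contain polynomially many samples.

For the unweighted variation ball, the minimax rate is $n^{-(d+3)/(2d+3)}$ up to logarithms \cite{PN}, and the entropy exponent $\al$ was found in \cite{SX}. Approximation in weighted variation spaces is studied in \cite{DNPS}, and its dependence on the boundary of a convex body in \cite{YS}. Minimum norm interpolation in such spaces is studied in \cite{LSZ}.

Our results have three limitations. They concern the worst flat network, and do not say which minimum gradient descent selects. Their constants depend on $d$. Finally, we do not know whether the lower bounds of Theorem~\ref{thm:flat} hold on every convex body, as those of Theorem~\ref{thm:var} do.

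\section{Cap coverings: review and consequences}\label{sec:geo}

We recall the economic cap covering theorem of B\'ar\'any and Larman \cite{BL}, in the form given in \cite{Bar}.

\begin{thm}\label{thm:cap}
Let $P$ be uniform on a convex body, and let $0<p\le p_0(d)$. There are caps $C_1,\dots,C_N$ and disjoint convex sets $C_i'\subseteq C_i$ such that $\bigcup_iC_i'\subseteq D(p)\subseteq\bigcup_iC_i$ and $P(C_i')\asymp P(C_i)\asymp p$. Every cap of probability at most $p$ is contained in some $C_i$. The constants depend only on $d$.
\end{thm}

The next lemma shows that a cap remains small when its hyperplane is slightly tilted. Put
\[
\Sigma=\{u\in\R^d:|u|=1,\ |u-e_d|\le1/(2R)\}.
\]

\begin{lem}\label{lem:cone}
Let $\Omega'\supseteq\B$ be convex, with $\Omega'\cap\{z_d\ge-1\}\subseteq R\B$. For $u\in\Sigma$ and $z\in\Omega'$, either $|z|\le R$ or $u\cdot z\le-|z|/(2R)$. In particular, $u\cdot z\le R$.
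\end{lem}

\begin{proof}
If $z_d\ge-1$, then $|z|\le R$. Otherwise $z/|z_d|\in\Omega'$ has last coordinate $-1$, so $|z|\le R|z_d|$. Hence $u\cdot z\le z_d+|z|/(2R)\le-|z|/(2R)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
(i) The conditions are affine invariant, so we may assume $\vol\Omega=1$.

\emph{Conditions (G1) and (G2).} A homothety of ratio $1/2$ about a maximizer of $\ell$ shows that $P(\ell>1/2)\ge2^{-d}m(\ell)$. Next, suppose that $\ell$ has maximum $1$ and minimum $-t<0$ on a convex body $C'$. The homothety of ratio $t/(t+1)$ about a minimizer maps $C'$ into $C'\cap\{\ell\le0\}$. Therefore
\begin{equation}\label{eq:hom}
\frac{\vol(C'\cap\{\ell>0\})}{\vol C'}\le1-\Big(\frac t{t+1}\Big)^d\le\frac d{t+1}.
\end{equation}
Taking $C'=\Omega$ completes (G1). For (G2), use the caps of Theorem~\ref{thm:cap} if $q\le p_0$, and the single cap $\Omega$ otherwise. Their number is $\asymp W(q)/q$, and \eqref{eq:hom} bounds $|\ell|$ on $C_i$.

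\emph{Condition (G4).} By John's theorem, $C_i'$ contains an ellipsoid of volume $\asymp p$. Let $T_i$ map it onto $\B$, in such a way that $T_iC_i=T_i\Omega\cap\{z_d\ge-t\}$ for some $t\ge1$. The convex set $T_iC_i$ contains $\B$ and has bounded volume. Hence it lies in $R\B$ for some $R=R(d)$. The remaining claims follow from $|\det T_i|\asymp1/p$.

\emph{Condition (G3).} Let $\ell_w$ be the element of $\mathcal A$ with gradient $w$, and let $V(p)=\vol\{w:m(\ell_w)>p\}$. This is finite, since $m(\ell_w)\to0$ as $|w|\to\infty$. A homothety about a maximizer gives $m(\ell_{tw})\ge t^{-d}m(\ell_w)$ for $t\ge1$. Consequently, $pV(p)$ is nonincreasing.

By John's theorem, the gradients of the affine functions bounded by $1$ on a convex body $C'$ fill a volume $\lesssim1/\vol C'$. Using (G2), we obtain
\begin{equation}\label{eq:Vup}
V(p/2)\le2\big(V(p/2)-V(p)\big)\lesssim W(p)/p^2 .
\end{equation}
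Conversely, let $q\le p_0$ and take the maps $T_i$ at level $q$. In the coordinates $z=T_ix$, consider the elements of $\mathcal A$ with gradient $tu$, where $u\in\Sigma$ and $1/(4R)\le t\le1/(3R)$. By Lemma~\ref{lem:cone}, each of them is positive on $\B$ and nonpositive on $T_i\Omega\setminus8R^2\B$. Thus it has $m(\ell)\asymp q$. In the original coordinates, these gradients fill a volume $\gtrsim1/q$. Since the ellipsoids are disjoint, each gradient arises from a bounded number of indices $i$. Hence $V(cq)\gtrsim W(q)/q^2$ for some $c\in(0,1)$.

For $p\le cq$, the monotonicity of $pV(p)$ and \eqref{eq:Vup} give
\[
W(q)/q\lesssim qV(cq)\lesssim pV(p/2)\lesssim W(p)/p.
\]
In particular $W(q)\lesssim W(cq)$, which covers the range $cq\le p\le q$. If $q>p_0$, then $W(q)/q\lesssim1\le W(p)/p$.

(ii) We work in $[0,1]^d$. Choose an integer $J$ with $4^{-J}\asymp p$. Index the maps by the vectors $j$ of $d$ positive integers with sum $J$. Their number is $\asymp\log^{d-1}(1/p)\asymp W(p)/p$. Let $T_jx$ be the image of $(4^{j_l}x_l-2)_{l\le d}$ under an orthogonal map sending $-(1,\dots,1)/\sqrt d$ to $e_d$. The ellipsoids lie in the disjoint boxes $\prod_l[4^{-j_l},3\cdot4^{-j_l}]$. The condition $z_d\ge-1$ reads $\sum_l4^{j_l}x_l\le2d+\sqrt d$, so (G4) holds. Finally, $U_j\subseteq\prod_l[0,C4^{-j_l}]$, whence $P(U_i\cap U_j)\lesssim p\,2^{-|i-j|_1}$. Summing over $j$ gives $\int_{U_i}O\,dP\lesssim p$, and $O$ is at most the number of maps.

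(iii) A cap of height $\delta\in(0,2]$ has probability $\asymp\delta^{a+(d-1)/2}$. Each $D(p)$ is a shell, and a shell of thickness $\delta$ has probability $\asymp\delta^a$. This gives (G1), the formula for $W$, and (G3).

Given a level $p$, define $\delta$ by $\delta^{a+(d-1)/2}=p$. For unit vectors $e,e'$ and $x\in\B$, the inequality $|x-e|^2\le2(1-e\cdot x)$ implies
\[
1-e'\cdot x\lesssim(1-e\cdot x)+|e-e'|^2 .
\]
Using this in both directions, we see that the caps of height $C\delta$ centered at a minimal $\sqrt\delta$-net of the sphere satisfy (G2).

For (G4), take a maximal $8\sqrt\delta$-separated set of unit vectors. In orthonormal coordinates $(x',x_d)$ in which the $i$-th vector is $e_d$, put
\[
T_ix=\big(x'/\sqrt\delta,\ (x_d-1+2\delta)/\delta\big).
\]
For small $\delta$, the points of $T_i^{-1}\B$ satisfy $1-|x|\asymp\delta$ and $|x-e_d|\le2\sqrt\delta$, and we may take $R=4$. Each $U_i$ lies in a cap of height $C\delta$ about the $i$-th vector. Hence (G4) holds and $O\lesssim1$.
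\end{proof}

\section{Networks on caps: entropy and oscillations}\label{sec:caps}

\subsection{An entropy bound}
We need an entropy bound for empirical measures, with no logarithmic loss and with the correct dependence on the number of caps. We follow the multiscale scheme of \cite{SX}, using the packing lemma in place of a smooth parametrization.

\begin{lem}\label{lem:ent}
Let $Q$ be a finitely supported probability measure, and let $C_1,\dots,C_N$ be convex bodies with $Q(C_i)\le\kappa$. Let $\mathcal K\subset L^2(Q)$ be the closed absolutely convex hull of the functions $\1_{C_i}\ell_+$, where $\ell$ is affine and $|\ell|\le1$ on $C_i$. Then
\[
H(\mathcal K,\eps)\lesssim N^{1-\al/2}(\sqrt\kappa/\eps)^\al,\qquad\eps>0.
\]
\end{lem}

\begin{proof}
Fix $i$ with $Q(C_i)>0$, and choose affine coordinates in which $\B\subseteq C_i\subseteq d\B$. Then $|\nabla\ell|\le1$. Let $Q_i$ be the average of $Q(\,\cdot\mid C_i)$ and the uniform distribution on $(d+1)\B$. Measure the distance between open halfspaces, including $\emptyset$ and $\R^d$, by the $Q_i$-measure of their symmetric difference. By (T2), there are $2^{-j}$-nets $\mathcal H_j$, $j\ge0$, of size $\lesssim2^{jd}$. Assign to each element of $\mathcal H_j$ a nearest element of $\mathcal H_{j-1}$, called its parent.

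Fix a large integer $J$. Given $\ell$, choose $H_J\in\mathcal H_J$ nearest to $H=\{\ell>0\}$, and let $H_{J-1},\dots,H_0$ be its ancestors. Then $Q_i(H\triangle H_j)\le2^{1-j}$. Let $x\in C_i\cap(H\triangle H_j)$. If $\ell(x)>0$, then $H_j$ covers at most half of $x+\B$, whereas $H$ covers a fraction at least $1/2+c\,\ell(x)$. The case $\ell(x)<0$ is symmetric. Thus $|\ell(x)|\lesssim2^{-j}$, and
\[
\|\1_{C_i}(\ell_+-\ell\1_{H_j})\|_{L^2(Q)}\lesssim a_j:=\sqrt\kappa\,2^{-3j/2}.
\]
Put $H_{-1}=\emptyset$. The increment $\1_{C_i}\ell(\1_{H_j}-\1_{H_{j-1}})$ has norm $\lesssim a_j$. It lies in a subspace of dimension at most $d+1$ determined by $i$ and $H_j$. Taking orthonormal bases of these subspaces, we find that $\mathcal K$ is within distance $Ca_J$ of $\sum_{j\le J}Ca_j\mathcal K_j$. Here $\mathcal K_j$ is the absolutely convex hull of $M_j\asymp N2^{jd}$ unit vectors, with repetitions allowed. Choose $J$ so that $Ca_J\le\eps/2$.

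Define $j_0\in\R$ by $2^{j_0d/\al}=\sqrt{\kappa/N}/\eps$. Cover the $j$-th summand at radius $c\eps2^{-t|j-j_0|}$, where $t>0$ is small and $c=c(t)$ makes the radii sum to at most $\eps/2$. Since $(d+3)/2=d/\al$, (T3) bounds the entropy of this summand by a constant times
\[
N2^{j_0d}\,2^{(j-j_0)d(1-\nu/\al)+\nu t|j-j_0|},
\]
for any fixed $\nu\in(0,2)$. Take $\nu=\al/2$ for $j\le j_0$, and $\nu=(\al+2)/2$ for $j>j_0$. If $t=t(d)$ is small enough, the sum over $j$ is $\lesssim N2^{j_0d}$, as claimed.
\end{proof}

\subsection{Oscillations built from small caps}
A smooth function can be written as a ReLU network by inverting the Radon transform \cite{OWSS,BDRV}. The resulting measure is controlled by $(d+3)/2$ derivatives in $L^2$ \cite{MSX}. In general, however, the representation uses hyperplanes that cut deeply into $\Omega$. We avoid them by confining the spectrum to a cone. As in \cite{BDRV}, we work with functions whose Fourier transform vanishes to all orders at the origin, and we select one orientation for each hyperplane.

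\begin{lem}\label{lem:osc}
Let $\Omega'$ be a convex body as in Lemma~\ref{lem:cone}, and let $\la,M$ be positive integers. There are finitely many affine functions $\ell$, with $\max_{\Omega'}\ell=1$ and $\Omega'\cap\{\ell>0\}\subseteq4R\B$, and linear maps $\beta\mapsto\psi_\beta$ and $\beta\mapsto c_\ell(\beta)$ on $\R^{\la^d}$, such that for $|\beta|_\infty\le1$:
\begin{enumerate}
\item the function $\psi_\beta$ is supported in $\B$, $|\psi_\beta|\le1$, and $\int\psi_\beta^2\gtrsim\la^{-d}|\beta|^2$;
\item $\sum_\ell|c_\ell(\beta)|\lesssim\la^{d/\al}$;
\item $|\psi_\beta-\sum_\ell c_\ell(\beta)\ell_+|\le C_M\la^{-M}$ on $\Omega'$.
\end{enumerate}
The constants depend only on $d$ and $R$, and in \textnormal{(iii)} also on $M$.
\end{lem}

\begin{proof}
The normalized Fej\'er kernel $\phi(t)=\la^{-1}\sum_{|k|<\la}(1-|k|/\la)e^{2\pi ikt}$ is nonnegative, and $\sum_{j=1}^\la\phi(t-j/\la)=1$. Let $\varrho=1/(2\sqrt d)$, let $L$ be a positive integer, and set
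\[
\tau_\beta(z)=\cos(2\pi L\la z_d/\varrho)\sum_{j\in\{1,\dots,\la\}^d}\beta_j\prod_{l=1}^d\phi(z_l/\varrho-j_l/\la).
\]
Then $|\tau_\beta|\le1$. Every residue modulo $\la$ has a representative with $|k|\le\la/2$. Hence Parseval's identity shows that the mean of $\tau_\beta^2$ over $[0,\varrho]^d$ is at least $\frac124^{-d}\la^{-d}|\beta|^2$. Fix a smooth function $0\le\chi\le1$, supported in $\B$ and equal to $1$ on $[0,\varrho]^d$. Then $\psi_\beta=\chi\tau_\beta$ satisfies (i).

After division by $\la$, the frequencies of $\tau_\beta$ lie in the two boxes $(2\pi/\varrho)([-1,1]^d\pm Le_d)$. Fix $L=L(d,R)$ so that these boxes lie in the interior of the double cone $\{\omega u:\omega\ne0,\ u\in\Sigma\}$. Choose a smooth, real, even function $\zeta$, compactly supported in this interior and equal to $1$ near the boxes. With the convention $\hat\psi(w)=\int\psi(z)e^{-iw\cdot z}dz$, let $\tilde\psi$ have Fourier transform $\zeta(\cdot/\la)\hat\psi_\beta$. The function $\hat\psi_\beta$ is a sum of $\lesssim\la^d$ translates of the rapidly decreasing function $\hat\chi$, with bounded coefficients. Their centers are at distance $\gtrsim\la$ from the set where $\zeta(\cdot/\la)\neq1$. Therefore $\sup|\psi_\beta-\tilde\psi|\le C_M\la^{-M}$.

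For $u\in\Sigma$, define the real Schwartz function
\[
F_u(t)=(2\pi)^{-d}\int_\R|\omega|^{d-1}\zeta(\omega u/\la)\hat\psi_\beta(\omega u)e^{i\omega t}\,d\omega .
\]
Fourier inversion in polar coordinates, followed by two integrations by parts, gives
\begin{equation}\label{eq:rep}
\tilde\psi(z)=\int_\Sigma F_u(u\cdot z)\,du=\int_\Sigma\int_\R(u\cdot z-t)_+F_u''(t)\,dt\,du .
\end{equation}
By Plancherel's theorem,
\[
\int_\Sigma\int_\R|F_u''|^2\,dt\,du\lesssim\int_{\R^d}|w|^{d+3}|\zeta(w/\la)\hat\psi_\beta(w)|^2dw\lesssim\la^{d+3}.
\]
Hence the integral of $|F_u''(t)|$ over $\Sigma\times[-2,2]$ is $\lesssim\la^{(d+3)/2}=\la^{d/\al}$.

By the Fourier slice theorem, $F_u''$ is the convolution of the Radon transform of $\psi_\beta$ in direction $u$ with a function $\la^{d+2}\Phi_u(\la\,\cdot)$, where $\Phi_u$ ranges over a bounded set of Schwartz functions. That Radon transform is bounded and supported in $[-1,1]$. Thus $|F_u''(t)|\le C_M\la^{-M}|t|^{-3}$ for $|t|\ge2$. On $\Omega'$ we have $(u\cdot z-t)_+\le R+|t|$ by Lemma~\ref{lem:cone}. Restricting \eqref{eq:rep} to $|t|\le2$ therefore changes it by at most $C_M\la^{-M}$ on $\Omega'$.

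Partition $\Sigma\times[-2,2]$ into finitely many small pieces, independently of $\beta$. Replace the measure $F_u''(t)\,dt\,du$ on each piece by an atom of the same signed mass at a fixed point of the piece. This operation is linear in $\beta$ and does not increase the total variation. For a sufficiently fine partition, it changes the function by at most $\la^{-M}$ on $\Omega'$. By Lemma~\ref{lem:cone}, each resulting neuron is at most $R+2$ on $\Omega'$ and vanishes on $\Omega'\setminus4R\B$. Discard the neurons that vanish on $\Omega'$, and normalize the others.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:main}}\label{sec:proofs}

We prove the two theorems together. Set
\[
p=\pv,\quad A(q)=\frac S{qW(q)}\qquad\text{or}\qquad p=\pf,\quad A(q)=\frac Sq,
\]
for Theorem~\ref{thm:var} and Theorem~\ref{thm:flat}, respectively. In both cases $r=W(p)$, the function $qA(q)$ is nonincreasing, and
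\begin{equation}\label{eq:crit}
A(p)^\al\le np\lesssim A(p)^\al .
\end{equation}
For $\pv$, the second inequality follows from its minimality and (G3). Since $S/q\le A(q)\le S/q^2$, we also have
\[
np\ge p^{-\al},\qquad np\ge n^{\al/(1+\al)},\qquad p\le(S^\al/n)^{1/(1+2\al)}.
\]
Thus the assumption $n\ge CS^\al$ makes $p$ as small, and $n$ as large, as we need. Note that $r\ge p\ge1/n$.

\subsection{Reduction to a deterministic class}
Let $q_j=\min\{2^jp,1\}$ for $0\le j\le J$, where $J$ is the first index with $q_J=1$. Write $D_j,W_j,A_j$ for $D(q_j),W(q_j),A(q_j)$. Let $\mathcal E$ be the event that (T1) holds and that $P_n(D_j)\le2W_j$ for all $j$. It depends only on the inputs. By Chernoff's bound, its probability is at least $1-1/n$.

For a large constant $C$, let $\mathcal F$ be the class of functions
\[
f_{\rm aff}+\sum_{j=1}^J\int\ell_+\,d\mu_j(\ell),\qquad\|\mu_j\|_{\rm TV}\le C\frac{A_jW_j}{q_j},
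\]
where $f_{\rm aff}$ is affine and $\mu_j$ is carried by $\{\ell\in\mathcal A:q_{j-1}<m(\ell)\le q_j\}$.

\begin{lem}\label{lem:red}
In the setting of Theorem~\ref{thm:var}, every $f$ with $|f|_g\le S$ agrees on $\Omega\setminus D_0$ with an element of $\mathcal F$. In the setting of Theorem~\ref{thm:flat}, on the event $\mathcal E$, the same holds for every $S$-flat network.
\end{lem}

\begin{proof}
Neurons with $m(\ell)\le p$ vanish outside $D_0$ and can be dropped. The first claim then follows from \eqref{eq:g}, since $A_jW_j/q_j=S/q_j^2$.

For the second claim, write the neurons that do not vanish on $\Omega$ as $v_k(w_k\cdot x-b_k)_+=c_k(\ell_k)_+$, with $\ell_k\in\mathcal A$. Suppose that $q_{j-1}<m(\ell_k)\le q_j$. This neuron is active only in $D_j$. Therefore the squares of the $v_k$ and $b_k$ coordinates of $P_n(\1_{D_j}\nabla_\theta f_\theta)$ sum to
\[
\big(P_n(w_k\cdot x-b_k)_+\big)^2+v_k^2P_n(\ell_k>0)^2\ \ge\ 2|c_k|\,P_n\big((\ell_k)_+\big)\,P_n(\ell_k>0)\ \gtrsim\ |c_k|q_j^2 .
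\]
The last step uses $P_n(\ell_k>1/2)\gtrsim q_j$, which follows from (G1), (T1) and $np\ge n^{\al/(1+\al)}$. Summing over these neurons and applying \eqref{eq:hess}, we obtain
\[
q_j^2\sum_k|c_k|\lesssim\la_{\max}(G)\,P_n(D_j)\lesssim SW_j .
\]
This is the required bound, since now $A_jW_j/q_j=SW_j/q_j^2$.
\end{proof}

\begin{lem}\label{lem:glob}
Let $K_i=W_i^{1+\al/2}A_i^\al/q_i$. Then $K_i\gtrsim1$. On $\mathcal E$, for $0\le i<J$ and $0<\eps\le2$, the entropy in $L^2(P_n)$ satisfies
\[
H\big(\{\bar f\,\1_{\Omega\setminus D_i}:f\in\mathcal F\},\eps\big)\lesssim K_i\eps^{-\al}.
\]
\end{lem}

\begin{proof}
On $\mathcal E$, the caps given by (G2) at level $q_j$ have empirical probability $\lesssim q_j$. By Lemma~\ref{lem:ent}, the set of integrals $\int\ell_+d\mu_j$ has entropy at most a constant times
\[
\Big(\frac{W_j}{q_j}\Big)^{1-\al/2}\Big(\frac{A_jW_j}{q_j}\cdot\frac{\sqrt{q_j}}\eps\Big)^\al=K_j\eps^{-\al}.
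\]
Condition (G3) and the monotonicity of $qA(q)$ give $K_j\lesssim2^{-(j-i)\al/2}K_i$ for $j\ge i$. In particular, $K_i\gtrsim K_J=S^\al\ge1$.

Outside $D_i$, only the levels $j>i$ contribute. Covering level $j$ at radius $c\eps2^{-(j-i)/4}$, we obtain an $\eps/2$-net for their sum, of logarithmic size $\lesssim K_i\eps^{-\al}$. Clipping is a contraction. For each element of the net, (T4) accounts for the affine term at an additional cost $\lesssim\log(C/\eps)\lesssim K_i\eps^{-\al}$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:var}\textnormal{(i)} and Theorem~\ref{thm:flat}\textnormal{(i)}]
Let $\mathcal H$ consist of $0$ and the functions $(\bar f-f^*)\1_{\Omega\setminus D_0}$ with $f\in\mathcal F$. They are bounded by $2$. We have
\[
\hL(\bar f)-\hL(f^*)=\|\bar f-f^*\|_n^2-2P_n\big(\xi(\bar f-f^*)\big).
\]
By Lemma~\ref{lem:red}, on $\mathcal E$ the supremum of $\Delta$ is at most
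\begin{equation}\label{eq:split}
4r+16P_n(|\xi|\1_{D_0})+\sup_{h\in\mathcal H}\big(\|h\|^2-2\|h\|_n^2\big)+\sup_{h\in\mathcal H}\big(8P_n(\xi h)-2\|h\|_n^2\big).
\end{equation}
The first two terms have expectation $\lesssim r$. The supremum of $\Delta$, and each supremum below, has bounded expectation conditionally on the inputs. Hence $\mathcal E^c$ contributes $\lesssim1/n\le r$.

We use an offset symmetrization, as in \cite{LRS}. For an independent sample with average $P_n'$, write $P_n'-2P_n=\frac32(P_n'-P_n)-\frac12(P_n'+P_n)$. Exchanging the points of the two samples at random gives
\[
\E\sup_h\big(\|h\|^2-2\|h\|_n^2\big)\le\E\sup_h\big(3P_n(\sigma h^2)-\|h\|_n^2\big),
\]
where the $\sigma_i$ are independent random signs.

Fix inputs in $\mathcal E$, and let $X_h$ be either $P_n(\sigma h^2)$ or $P_n(\xi h)$. This process has sub-Gaussian increments for the metric $4n^{-1/2}\|\cdot\|_n$. Put $Z_k=\sup\{|X_h|:\|h\|_n^2\le4^kr\}$. By \eqref{eq:crit}, we have $K_0\le nr^{1+\al/2}$. Hence Lemma~\ref{lem:glob} and (T5) give
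\[
(\E Z_k^2)^{1/2}\lesssim\sqrt{K_0/n}\,(2^k\sqrt r)^{1-\al/2}\le r\,2^{k(1-\al/2)} .
\]
Using $(z-t)_+\le z^2/(4t)$, we conclude that
\[
\E\sup_h\big(8|X_h|-\|h\|_n^2\big)\le8\E Z_0+\sum_{k\ge1}\E(8Z_k-4^{k-1}r)_+\lesssim r\sum_{k\ge0}2^{-k\al}\lesssim r .
\]
This bounds the last two terms of \eqref{eq:split}.
\end{proof}

If $f^*\in\mathcal V(S)$, then the least squares estimator satisfies $\hL(\hat f)\le\hL(f^*)+1/n$. Thus $\|\hat f-f^*\|^2\le\Delta(\hat f)+4/n$, which proves the upper bound in Theorem~\ref{thm:var}(ii). The estimator can be chosen measurably from a countable subset of $\mathcal V(S)$ that is dense for locally uniform convergence in the interior of $\Omega$.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:var}\textnormal{(iii)} and Theorem~\ref{thm:flat}\textnormal{(ii)}]
The loss is bounded by $4$, so the set $D_0$ and the event $\mathcal E^c$ contribute $\lesssim r$. By Lemma~\ref{lem:red}, it remains to treat the classes
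\[
\{(\bar f(x)-y)^2\1_{D_{j+1}\setminus D_j}(x):f\in\mathcal F\}\cup\{0\},\qquad0\le j<J.
\]
On $\mathcal E$, the $j$-th class has radius $\lesssim\sqrt{W_j}$ in $L^2(P_n)$ and entropy $\lesssim K_j\eps^{-\al}$. Off $\mathcal E$, the Rademacher averages of all these classes sum to at most $4$. Put $t_j=q_j/p\asymp2^j$. Symmetrization, (T5) and \eqref{eq:crit} bound the total contribution by a constant times
\[
\frac1n+\sum_j\sqrt{K_j/n}\;W_j^{1/2-\al/4}\le\frac1n+\sum_jW_j\,(A_j/A_0)^{\al/2}\,t_j^{-1/2}.
\]
For Theorem~\ref{thm:var}, the $j$-th term equals $r(W_j/r)^{1-\al/2}t_j^{-(1+\al)/2}$. By (G3) this is $\lesssim r\,t_j^{1/2-\al}$, and $\al>1/2$. For Theorem~\ref{thm:flat}, the $j$-th term is $\lesssim r\,t_j^{\gamma-(1+\al)/2}$. In both cases the sum is $\lesssim r$.
\end{proof}

\subsection{Lower bounds}
Take the maps $T_1,\dots,T_N$ of (G4) at level $p$, so that $Np\asymp r$. For Theorem~\ref{thm:flat}, choose them with small overlaps. Put
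\[
\la=\lceil(C_1np)^{1/d}\rceil,\qquad s=N\la^d\asymp nr.
\]
The set $U=\bigcup_iU_i$ has probability $\lesssim Np$. By Chernoff's bound, we can fix $C_1\ge1$ so that $U$ contains at most $s/2$ inputs with probability at least $1-1/(3n)$.

Apply Lemma~\ref{lem:osc} to each body $T_i\Omega$. For $\beta=(\beta^1,\dots,\beta^N)\in\R^s$, let $f_\beta$ be the sum of the $N$ resulting networks, written in the original coordinates. It is linear in $\beta$. The neurons of the $i$-th network come from a fixed finite subset of $\mathcal A$, and they vanish on $\Omega\setminus U_i$. For $|\beta|_\infty\le1$, their coefficients satisfy
\begin{equation}\label{eq:cell}
\sum_\ell|c_\ell(\beta^i)|\lesssim(np)^{1/\al}\lesssim A(p).
\end{equation}
Since $\la^d\ge p^{-\al}$ and $N\lesssim1/p$, choosing $M=d+3$ gives
\[
\Big|f_\beta-\sum_i\psi_{\beta^i}\circ T_i\Big|\lesssim p\quad\text{on }\Omega .
\]
The functions $\psi_{\beta^i}\circ T_i$ have disjoint supports, $p$ is small, and $\sqrt r\ge\sqrt p$. Therefore, for $|\beta|_\infty\le1$,
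\begin{equation}\label{eq:size}
|f_\beta|\le2\text{ on }\Omega,\qquad\|f_\beta\|^2\lesssim r,\qquad\|f_\beta\|^2\gtrsim r\ \text{ if }|\beta|^2\ge s/8 .
\end{equation}
Let $\mathcal G=\{c_0f_\beta:|\beta|_\infty\le1\}$, where $c_0\in(0,1/2]$ is a small constant.

\begin{lem}\label{lem:low}
With probability at least $1-1/(3n)$, some $f\in\mathcal G$ vanishes at all inputs and satisfies $\|f\|^2\gtrsim r$. With Gaussian noise, the minimax risk over a finite subset of $\mathcal G$ is $\gtrsim r$.
\end{lem}

\begin{proof}
On the event above, vanishing at all inputs imposes at most $s/2$ linear conditions on $\beta$. Intersect the solution space with $[-1,1]^s$ and take a vertex. At least $s/2$ of its coordinates equal $\pm1$, so \eqref{eq:size} gives the first claim.

For the second, use the vectors $\beta\in\{0,1\}^s$ provided by (T6). By linearity and \eqref{eq:size}, the corresponding functions are at squared distance $\gtrsim c_0^2r$ from each other. The Kullback--Leibler divergence of the law of the sample from its law under $\beta=0$ is $nc_0^2\|f_\beta\|^2/2\lesssim c_0^2s$. For small $c_0$, (T6) applies.
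\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:var}]
All the neurons of $f_\beta$ have $m(\ell)\lesssim p$, so they belong to $\Theta$. By \eqref{eq:g} and \eqref{eq:cell},
\[
|f_\beta|_g\lesssim NA(p)p^2\asymp A(p)\,p\,W(p)=S.
\]
Hence $\mathcal G\subseteq\mathcal V(S)$ for small $c_0$, and Lemma~\ref{lem:low} gives both lower bounds. Finally, for the uniform distribution on $\B$ we have $W(p)\asymp p^{2/(d+1)}$. Then \eqref{eq:crit} reads $p^{(3d+1)/(d+1)}\asymp S^\al/n$, which gives the stated value of $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}\textnormal{(iii)} and \textnormal{(iv)}]
The function $O\1_{U_i}$ has mean $\lesssim p$ and is bounded by $C\log^dn$. By Chernoff's bound and a union bound, with probability at least $1-1/(3n)$,
\begin{equation}\label{eq:schur}
\sum_jP_n(U_i\cap U_j)\lesssim p\qquad\text{for all }i.
\end{equation}
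On this event, the Gram matrix of the functions $\1_{U_i}$ in $L^2(P_n)$ has norm $\lesssim p$.

Realize $f\in\mathcal G$ with $b_0=0$. For each nonzero term $c\,\ell_+$, take $v=\operatorname{sign}(c)\sqrt{|c|}$ and $w\cdot x-b=\sqrt{|c|}\,\ell(x)$. Almost surely, no input lies on any of the finitely many hyperplanes involved. The gradient of this neuron with respect to its parameters has norm at most $\sqrt{3|c|}\,\1_{U_i}$ at the inputs. Thus \eqref{eq:cell} and \eqref{eq:schur} give, for $\|h\|_n\le1$,
\[
|P_n(h\nabla_\theta f_\theta)|^2\le1+Cc_0A(p)\sum_i\big(P_n(|h|\1_{U_i})\big)^2\le1+C'c_0A(p)\,p=1+C'c_0S.
\]
For small $c_0$, we obtain $\la_{\max}(G)\le1+S/4$ simultaneously for all $f\in\mathcal G$.

For (iii), take the function provided by the first part of Lemma~\ref{lem:low}. Its residuals vanish, so $G'=0$ and it is an $S$-flat global minimum.

For (iv), take the finite family from the second part. When one of its members generates the data, its residuals are $-\xi_i$. With probability at least $1-1/(3n)$ we have $P_n\xi^2\le2\le S^2$. Then \eqref{eq:hess}, \eqref{eq:schur} and the Cauchy--Schwarz inequality give $\|G'\|_{\rm op}\le C\sqrt p\le1/2$. The top eigenvalue of the Hessian is therefore at most $3/2+S/4\le S$.
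\end{proof}

\appendix
\section{Tools from empirical process theory}\label{app}

The following results are standard.

\begin{enumerate}[label=\textnormal{(T\arabic*)},itemsep=4pt]
\item \emph{Relative deviations} \cite[Theorem 5.1]{BBL}. With probability at least $1-1/(2n)$, all open or closed halfspaces $H$ satisfy
\[
|P_n(H)-P(H)|\le P(H)/2+C(\log n)/n.
\]

\item \emph{Packing lemma} \cite{Hau}, \cite[Lemma 5.14]{Mat}. Suppose that a family of sets cuts at most $Ck^d$ subsets from any $k$ points, as halfspaces do. For every probability measure and every $t\in(0,1]$, a subfamily whose pairwise symmetric differences have measure greater than $t$ has $\lesssim t^{-d}$ members. The case of a general measure follows from that of a finite set by sampling.

\item \emph{Convex hulls} \cite{Carl}. Let $\mathcal K$ be the absolutely convex hull of $M$ unit vectors in a Hilbert space. For $0<\nu<2$ and $t>0$,
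\[
H(\mathcal K,t)\le C_\nu M(t\sqrt M)^{-\nu}.
\]
Indeed, the entropy is zero for $t\ge1$. For $M^{-1/2}\le t<1$, Maurey's sampling argument gives a net of size at most $\binom{2M+k}{k}$ with $k=\lceil t^{-2}\rceil$, so that $H\lesssim t^{-2}\log(e+Mt^2)$. For smaller $t$, subdividing balls of radius $M^{-1/2}$ gives $H\lesssim M\log(3/(t\sqrt M))$.

\item \emph{Finite-dimensional classes} \cite[Section 2.6]{VW}. Fix a function $f$. The functions obtained by adding an affine function to $f$ and clipping to $[-1,1]$ have entropy $\lesssim\log(C/\eps)$ in $L^2(Q)$, for every probability measure $Q$ and every $\eps\le1$.

\item \emph{Dudley's bound} \cite[Section 2.2]{VW}. Let $(X_h)_{h\in\mathcal H}$ be a separable process with sub-Gaussian increments for a metric in which $\mathcal H$ has diameter at most $t$. If $X_h=0$ for some fixed $h$, then
\[
\big(\E\sup_hX_h^2\big)^{1/2}\lesssim\int_0^t\sqrt{H(\mathcal H,\eps)}\,d\eps .
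\]

\item \emph{Varshamov--Gilbert and Fano bounds} \cite[Lemma 2.9 and Theorem 2.5]{Tsy}. For $s\ge8$, there are $\beta_0=0,\beta_1,\dots,\beta_M\in\{0,1\}^s$, with $M\ge2^{s/8}$, at pairwise Hamming distance at least $s/8$. Next, let $f_0,\dots,f_M$, $M\ge2$, be regression functions at pairwise distance at least $t$. If the law of the sample under each $f_j$ has Kullback--Leibler divergence at most $(\log M)/10$ from its law under $f_0$, then the minimax squared risk over these functions is $\gtrsim t^2$.
\end{enumerate}

\end{document}
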